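\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newcommand{\dq}[1]{\underline{\bm{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Unwinding-free global pose consensus from absolute poses on directed graphs with known size and weight bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper removes unwinding from pose consensus based on the dual quaternion logarithm. The agents are velocity-controlled rigid bodies that measure their poses in a common frame. They know bounds on the number of agents and on the edge weights, but not the graph. We add sign changes and one five-valued variable per edge to the protocol of Savino, Pimenta, Shah and Adorno, with no additional communication. Consensus in $\mathrm{SE}(3)$ is then globally exponentially stable if and only if the fixed directed graph has a directed spanning tree. Every rate below that of linear consensus is attained, and attitude consensus is robust to sufficiently small perturbations. The tuning parameter is exponentially small in the size bound. For six or more agents, we also show that no deterministic protocol achieves such stability uniformly over switching graphs that jointly contain spanning trees. A second protocol, which needs a common clock and initialized auxiliary variables but no network bounds, gives a global exponential estimate on each switching or delayed network on which linear consensus converges exponentially.
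\end{abstract}
\end{frontmatter}

\section{Introduction}

Teams of vehicles or manipulators that act on a common object must agree on a position and an orientation, often through one-way communication links. In Euclidean spaces the condition for agreement is classical: the linear protocol converges on a fixed graph exactly when the graph has a directed spanning tree \cite{renbeard}.

Savino et al.\ \cite{savino} transferred this condition to rigid bodies. Their agents exchange the logarithms of unit dual quaternions and move so that these logarithms obey the linear protocol. Their main theorem states that pose consensus is reached if and only if there is a directed spanning tree. However, consensus is not stable in $\mathrm{SE}(3)$ under that protocol. Two bodies with arbitrarily close attitudes may separate, and each may make almost a half turn before they meet. This is the unwinding phenomenon \cite{bhat}. Its removal is left open in \cite{savino}, together with switching graphs and delays.

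Other results on directed graphs also leave this question open. Thunberg et al.\ \cite{thunberg} treat switching graphs in axis-angle coordinates, inside the domain of those coordinates. Zhang et al.\ \cite{zhang} use absolute attitudes to obtain global agreement of quaternions on graphs with a spanning tree, which is a different property from stability of the set of equal attitudes. Sarlette et al.\ \cite{sarlette} use relative measurements and auxiliary variables on switching graphs, and exclude an exceptional set of initial conditions. Couplings tuned to the size of the network give almost global convergence on undirected graphs \cite{circle,tron}.

Global stability is usually obtained by hybrid feedback. Mayhew et al.\ introduced hysteresis on the sign of a quaternion \cite{mayhew11} and then placed one such sign on each edge of a network \cite{mayhew12}. Boughellaba et al.\ \cite{boughellaba} work directly on $\mathrm{SO}(3)$, and Lin et al.\ \cite{lin} recently obtained global asymptotic stability on $\mathrm{SE}(3)$. These three network designs include the rigid-body dynamics and rely mainly on relative measurements, but they require an undirected tree. The restriction reflects a real difficulty: for standard protocols, cycles support stable twisted configurations \cite{markdahl}, and directed graphs support attracting rotations \cite{sidorenko}.

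\subsection{Statement of Contributions and Paper Organization}

We keep the setting of \cite{savino}, namely velocity inputs and poses measured in a common frame. Let $D$ denote the disagreement of the poses in $\mathrm{SE}(3)$. Our goal is the pair of estimates
\begin{equation}\label{eq:goal}
D(t)\le Ce^{-\lambda t}D(0),\qquad \int_0^\infty\bigl(\norm{\omega_i}+\norm{\dot p_i}\bigr)\,dt\le C\,D(0)
\end{equation}
for \emph{all} initial poses, where $\omega_i$ and $\dot p_i$ are the angular and linear velocities. The second estimate is what we mean by absence of unwinding. The contributions are as follows.
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, gives a time-invariant hybrid protocol that satisfies \eqref{eq:goal} on every fixed directed graph with a spanning tree, given bounds on the number of agents and on the weights. The agents have no identifiers, do not know the graph, and send the same messages as in \cite{savino}. The logic variables need no initialization. To our knowledge, this is the first protocol without a designated leader that is robustly globally stable on this class of graphs.
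\item Theorem~\ref{thm:impossible} shows that this result cannot hold uniformly over switching graphs that jointly contain spanning trees. For six or more agents, the obstruction applies to every deterministic protocol, whatever its memory and messages.
\item Theorem~\ref{thm:aux} shows what remains possible. With a common clock and initialized auxiliary variables, \eqref{eq:goal} holds on each network on which linear consensus converges exponentially, with $C$ depending on the network. Switching and delays are allowed, and no network bounds are needed.
\end{enumerate}

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:protocol} defines the hybrid protocol, and Section~\ref{sec:fixed} proves the main theorem. Section~\ref{sec:switch} treats switching networks, Section~\ref{sec:formation} applies the results to formations, and Section~\ref{sec:conclusion} discusses their limitations.

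\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Algebraic Graph Theory}

There are $n\ge2$ agents. The graph $\mathcal G$ has an edge $j\to i$, of weight $a_{ij}>0$, when $i$ receives information from $j\ne i$. Otherwise $a_{ij}=0$. A \emph{root} is a node from which all nodes can be reached, so a directed spanning tree exists exactly when there is a root. In that case the Laplacian $L$ has a simple zero eigenvalue, and we write $\lambda_*>0$ for the smallest real part of its other eigenvalues \cite{renbeard}.

In Sections~\ref{sec:protocol} and \ref{sec:fixed} the agents know numbers $N$ and $a\in(0,1]$ such that
\begin{equation}\label{eq:class}
n\le N,\qquad a_{ij}\ge a\ \text{ on every edge},\qquad \textstyle\sum_j a_{ij}\le1 .
\end{equation}
Any known bound on the row sums becomes $1$ after a change of time unit. We put
\[
\gamma(w)=\frac{w^{N-1}}{3N^N},\qquad \mu=a\gamma(a)=\frac13\Bigl(\frac aN\Bigr)^N .
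\]
The following standard estimates are proved in \ref{sec:app}.

\begin{lem}\label{lem:linear}
Consider a graph with at most $N$ nodes and with a root. Let its edges carry measurable weights $w_{ij}(t)\ge w>0$ with $\sum_jw_{ij}\le1$.
\begin{enumerate}
\item[(a)] If $\dot z_i=\sum_jw_{ij}(z_j-z_i)+\zeta_i$ with $\norm{\zeta_i}\le\zeta$, then $\limsup_{t\to\infty}\diam\{z_i\}\le2\zeta/\gamma(w)$. If $\zeta=0$, the $z_i$ have a common limit.
\item[(b)] If $f_i\ge0$ and $\dot f_i\le\sum_jw_{ij}(f_j-f_i)$, then $\max_if_i$ is nonincreasing, and $f_k\to\lim\max_if_i$ for every root $k$.
\item[(c)] If the graph is strongly connected and the weights are constant, the probability vector $\alpha$ in the left kernel of its Laplacian satisfies $\alpha_i\ge\gamma(w)$.
\end{enumerate}
\end{lem}

\subsection{Quaternions and dual quaternions}

A pose is represented by a unit dual quaternion $\dq x=r+\frac\varepsilon2pr$, where $r\in\mathbb S^3$, the translation $p$ is a pure quaternion, and $\varepsilon^2=0$. We identify quaternions with $\mathbb R^4$ and pure quaternions with $\mathbb R^3$. For $r=\cos(\phi/2)+\bm n\sin(\phi/2)$ with $\phi\in[0,2\pi)$, the logarithms are $\log r=\phi\bm n/2$ and $\log\dq x=\log r+\varepsilon p/2$.

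Savino et al.\ \cite{savino} compute a matrix $Q_8(\dq x)$ of full column rank such that $\vect_8\dot{\dq x}=Q_8(\dq x)\vect_6\frac{d}{dt}\log\dq x$, where $\vect$ lists the coefficients. Their protocol is
\begin{equation}\label{eq:old}
\vect_8\dot{\dq x}_i=Q_8(\dq x_i)\sum_ja_{ij}\vect_6\bigl(\log\dq x_j-\log\dq x_i\bigr).
\end{equation}

The quaternions $\pm r$ are the two \emph{lifts} of one attitude. Let $\angle(r,s)=\arccos\ip rs$. The distance between attitudes is $d(r,s)=\arccos|\ip rs|$, which is half the angle of their relative rotation. With $d_{ij}=d(r_i,r_j)$, define
\[
D_r=\max_{i,j}d_{ij},\qquad D=D_r+\max_{i,j}\norm{p_i-p_j}.
\]
To see that \eqref{eq:old} violates \eqref{eq:goal}, take two symmetrically coupled agents with $\log r_{1,2}(0)=\pm(\pi/2-\theta)\hat k$ and $\theta>0$ small. Then $D_r(0)=2\theta$, while both logarithms tend to zero and $D_r$ passes through $\pi/2$.

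The \emph{depth} of a unit quaternion is
\[
h(r)=\arcsin\operatorname{Re}r ,
\]
which equals $\pi/2-\norm{\log r}$ for $r\ne-1$. It is odd in $r$, is $1$-Lipschitz for $\angle$, and is a concave function of $\log r$. The exponential is $1$-Lipschitz, so
\begin{equation}\label{eq:lip}
d(r,s)\le\angle(r,s)\le\norm{\log r-\log s}.
\end{equation}
Conversely, $\log$ is smooth away from $-1$, hence Lipschitz on $\{h\ge-1/2\}$. We also need the following lemma, proved in \ref{sec:app}.

\begin{lem}\label{lem:concave}
There is an absolute constant $\rho\in(0,1/4]$ with the following property. If $h(c)\ge-1/2$ and $\angle(c,r),\angle(c,s)\le\rho$, then $y\mapsto\ip c{\exp y}$ is concave on the segment from $\log r$ to $\log s$.
\end{lem}

\subsection{Hybrid systems}

A hybrid system may flow while its state $\chi$ is in a flow set and may jump while it is in a jump set \cite{gst}. When several actions are allowed, our results hold for every choice.

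\begin{fact}[{\cite[Proposition 6.21 and Chapter 7]{gst}}]\label{fact:hybrid}
Suppose that the state space is compact, the flow and jump sets are closed, the flow map is continuous, and the jump map has a closed graph and nonempty values. Suppose also that all maximal solutions exist for all $t\ge0$.
\begin{enumerate}
\item[(a)] The $\omega$-limit set of a maximal solution is nonempty and compact. From each of its points there is a maximal solution that stays in it.
\item[(b)] If a compact set $\mathcal A$ is stable and attracts all maximal solutions, then $\dist(\chi(t),\mathcal A)\le\beta(\dist(\chi(0),\mathcal A),t)$ for some $\beta$ of class $\mathcal{KL}$. For every $\epsilon>0$, this bound persists up to an additive $\epsilon$ under sufficiently small errors in the measured state and in the values of the flow and jump maps.
\end{enumerate}
\end{fact}
A set with the properties in (b) is called \emph{robustly globally asymptotically stable}.

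\section{The hybrid logarithmic protocol}\label{sec:protocol}

The protocol differs from \eqref{eq:old} in its treatment of attitudes of small depth. There, a receiver chooses which lift of its neighbor to approach. Two receivers may choose opposite lifts of the same attitude, and their efforts could cancel. We prevent this by giving opposite lifts gains of different orders of magnitude.

\subsection{Definition}

Fix $0<\kappa\le c_0\mu$, where $c_0$ is a sufficiently small absolute constant, and put $\eta=\kappa^7$. Let $v_1,\dots,v_4$ be pure unit quaternions at the vertices of a regular tetrahedron. Its inradius is $1/3$, so $\max_m\ip{v_m}{\bm n}\ge1/3$ for every pure unit quaternion $\bm n$.

Agent $j$ sends $\log\dq x_j$. Write
\[
y_i=\log r_i,\qquad h_i=h(r_i),\qquad b_{ij}=h_j+\min\{h_i,0\}.
\]
For each edge $j\to i$, agent $i$ stores a mode $m_{ij}\in\{0,\dots,4\}$. The edge is \emph{direct} if $m_{ij}=0$ and \emph{weak} otherwise. Flow is allowed when all $h_i\ge-2\eta$ and each edge satisfies its condition below, which also defines the lift $s_{ij}$ that the edge \emph{selects}.
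\begin{itemize}
\item A direct edge requires $b_{ij}\ge\eta$, and selects $s_{ij}=r_j$.
\item A weak edge requires $b_{ij}\le2\eta$ and the existence of $s_{ij}\in\{\pm r_j\}$ with
\begin{equation}\label{eq:weak}
\ip{v_{m_{ij}}}{s_{ij}}\ge\tfrac16,\qquad \ip{r_i}{s_{ij}}\ge-\tfrac12 .
\end{equation}
The first inequality determines $s_{ij}$.
\end{itemize}
With $e_{ij}=\log s_{ij}-y_i$, the control law is
\begin{equation}\label{eq:new}
\vect_8\dot{\dq x}_i=Q_8(\dq x_i)\sum_j\vect_6\Bigl(w_{ij}e_{ij}+\frac\varepsilon2a_{ij}(p_j-p_i)\Bigr),\qquad
w_{ij}=a_{ij}\max\Bigl\{\kappa^{m_{ij}},\,1-\frac{\norm{e_{ij}}}{\kappa^8}\Bigr\}.
\end{equation}
The second entry of the maximum restores the full gain near consensus. There are three kinds of jump, executed one at a time in any order. The last two are allowed only if $h_i,h_j\ge-2\eta$.
\begin{enumerate}
\item[(J1)] If $h_i\le-2\eta$, agent $i$ may \emph{flip}, that is, replace $\dq x_i$ by $-\dq x_i$.
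\item[(J2)] A weak edge with $b_{ij}\ge2\eta$ may become direct.
\item[(J3)] An edge may be \emph{refreshed} if it is direct and $b_{ij}\le\eta$, or if it is weak, $b_{ij}\le2\eta$, and neither lift satisfies both inequalities \eqref{eq:weak} strictly. Its new mode is any $m\ge1$ for which some $s\in\{\pm r_j\}$ has $\ip{v_m}s\ge1/4$ and $\ip{r_i}s\ge0$.
\end{enumerate}
No jump moves a body. Hysteresis on signs comes from \cite{mayhew11,mayhew12}. The graded gains and the test on $b_{ij}$ are the ingredients that handle cycles and one-way links.

Under \eqref{eq:new} the translations obey the linear protocol. The variables $(r_i,m_{ij})$ form an autonomous \emph{attitude subsystem}, whose flow is
\begin{equation}\label{eq:y}
\dot y_i=\sum_jw_{ij}e_{ij},\qquad a\kappa^4\le w_{ij}\le a_{ij}.
\end{equation}
During flow, a weak edge has $|h_j|\le4\eta$. Hence every edge has $h(s_{ij})\ge-4\eta$ and $\norm{e_{ij}}\le4$, and $\norm{\dot y_i}\le4$.

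\begin{lem}\label{lem:wellposed}
The attitude subsystem satisfies the hypotheses of Fact~\ref{fact:hybrid}, and the number of jumps per unit time is bounded.
\end{lem}
\begin{proof}
All conditions are closed, and the flow map is continuous on the flow set. In (J3) we have $|h_j|\le4\eta$. Either lift $s$ then has $\max_m\ip{v_m}s\ge\cos(4\eta)/3>1/4$, so a new mode exists. If no jump is allowed, all flow conditions hold strictly, so flow is possible.

Consider a time interval of length $\eta/100$. Flow changes each $h_i$ and $b_{ij}$ by less than $\eta$, and each inner product by less than $1/12$. A flip yields $h_i\ge2\eta$, so each agent flips at most once. Between flips, each edge makes at most two jumps, a refresh followed by (J2). This bounds the number of jumps. By compactness, maximal solutions exist for all $t\ge0$.
\end{proof}

From now on, the value of a variable at time $t$ is its value after all jumps at $t$. These values satisfy the flow conditions, and differential inequalities are understood almost everywhere.

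\subsection{Evolution of the depths}

Let $g_i=h_i+4\eta>0$. Concavity of the depth and \eqref{eq:y} give
\begin{equation}\label{eq:h}
\dot h_i\ge\sum_jw_{ij}\bigl(h(s_{ij})-h_i\bigr),\qquad
\dot g_i\ge-g_i+\sum_jw_{ij}\bigl(h(s_{ij})+4\eta\bigr)\ge-g_i .
\end{equation}
Flips never decrease $h_i$ or $b_{ij}$. The analysis uses two more constants,
\begin{equation}\label{eq:E}
H=\kappa^6,\qquad E=\frac{4\pi H}{a\kappa^4}\le\Bigl(\frac{\rho}{16N}\Bigr)^3 .
\end{equation}
The inequality holds for small $c_0$ because $\kappa^2/a\le c_0^2/N^4$.

The first lemma shows that a direct edge cannot be short-lived.

\begin{lem}\label{lem:direct}
Let $j\to i$ be direct on $[t_1,t_2)$. Then $\min\{h_i,0\}$ is nondecreasing there, and neither $i$ nor $j$ flips in $(t_1,t_2)$. If the edge becomes direct at $t_1$ and becomes weak at $t_2$, then $h_j(t_2^-)\le h_j(t_1)-\eta$ and $t_2-t_1>1/8$.
\end{lem}
\begin{proof}
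Agent $j$ does not flip because $h_j\ge\eta$. Suppose $h_i\le0$, and consider the first sum in \eqref{eq:h}. Each direct edge contributes at least $a\eta$. A weak edge $k\to i$ has $|h_k|\le2\eta-h_i$, so $h(s_{ik})-h_i\ge-2\eta$. If $w_{ik}=a_{ik}\kappa^{m_{ik}}$, it contributes at least $-2\kappa\eta a_{ik}$. Otherwise $|h(s_{ik})-h_i|\le\norm{e_{ik}}<\kappa\eta$, and the same bound holds. Thus $\dot h_i\ge(a-2\kappa)\eta>0$ whenever $h_i\le0$. This proves the monotonicity and gives $h_i>-2\eta$ after $t_1$.

For the last claim, let $\xi=-\min\{h_i(t_1),0\}\in[0,2\eta]$. We have $b_{ij}(t_1)\ge2\eta$ and $b_{ij}(t_2^-)\le\eta$. Hence $h_j(t_1)\ge2\eta+\xi$ and $h_j(t_2^-)\le\eta+\xi$. By \eqref{eq:h},
\[
e^{-(t_2-t_1)}\le\frac{g_j(t_2^-)}{g_j(t_1)}\le\frac{5\eta+\xi}{6\eta+\xi}\le\frac78 ,
\]
so $t_2-t_1\ge\ln(8/7)>1/8$.
\end{proof}

Next, one deep agent draws its whole component away from the half turns.

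\begin{lem}\label{lem:spread}
Let $S$ be a strongly connected component. If $h_k(t_0)\ge H$ for some $k\in S$, then $h_i>4\eta$ on $[t_0+1,t_0+3]$ for every $i\in S$.
\end{lem}
\begin{proof}
An edge $j\to i$ with $g_j>8\eta$ is direct. Therefore \eqref{eq:h} gives $\dot g_i\ge-g_i+ag_j-8\eta$ for every edge. By induction on the length $q$ of a path from $k$ to $i$,
\[
g_i(t_0+t)\ge e^{-t}\frac{(at)^q}{q!}H-8\eta t .
\]
We may take $q\le N-1$, so $g_i(t_0+1)\ge\mu H-8\eta$. On the stated interval, $g_i\ge e^{-2}(\mu/\kappa-8)\eta>8\eta$.
\end{proof}

Finally, an agent can remain shallow only if its errors are small.

\begin{lem}\label{lem:energy}
If $h_i\le H$ on an interval $I$ of length one, then $\int_I\sum_j\norm{e_{ij}}^2dt\le E$, where the sum is over the edges into $i$.
\end{lem}
\begin{proof}
On $I$ we have $|\norm{y_i}-\pi/2|\le H$ and $\norm{\log s_{ij}}\le\pi/2+H$. Thus
\[
\frac d{dt}\norm{y_i}^2=\sum_jw_{ij}\bigl(\norm{\log s_{ij}}^2-\norm{y_i}^2-\norm{e_{ij}}^2\bigr)\le2\pi H-a\kappa^4\sum_j\norm{e_{ij}}^2 .
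\]
Flips decrease $\norm{y_i}^2$, and its net decrease over $I$ is at most $2\pi H$. Integration gives the result.
\end{proof}

\section{Consensus on Fixed Graphs}\label{sec:fixed}

\subsection{Behavior Near Consensus}

Call an edge \emph{aligned} if $\ip{r_i}{s_{ij}}>0$. For $c\in\mathbb S^3$, let $f_i^c=1-|\ip c{r_i}|$. Suppose that $i$ and its neighbors are within distance $\rho$ of $c$, and that all edges into $i$ are aligned. Then $r_i$ and all $s_{ij}$ are within angle $\rho$ of the same lift of $c$. Lemma~\ref{lem:concave} and \eqref{eq:y} give
\begin{equation}\label{eq:f}
\dot f_i^c\le\sum_jw_{ij}(f_j^c-f_i^c).
\end{equation}

\begin{lem}\label{lem:local}
Every edge with $d_{ij}<\eta$ is aligned. A closed ball of radius less than $\eta/2$ that contains all attitudes at some time contains them afterwards. If $\mathcal G$ has a root and $0<\lambda<\lambda_*$, there are $\delta,C>0$ such that $D_r(0)<\delta$ implies $D_r(t)\le Ce^{-\lambda t}D_r(0)$.
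\end{lem}
\begin{proof}
If $d_{ij}<\eta$ and the edge is not aligned, then $\angle(-r_i,s_{ij})<\eta$. For a weak edge this contradicts \eqref{eq:weak}. For a direct edge it gives $b_{ij}\le h_j+h_i<\eta$, which is also impossible. The second claim follows from \eqref{eq:f} with $c$ the center of the ball, since $\max_if_i^c$ cannot increase.

For the third claim, let $D_r(0)<\eta/2$ and let $c$ be a lift of the initial attitude of agent $1$ with $h(c)\ge0$. Let $\tilde r_i\in\{\pm r_i\}$ be the lift near $c$, and put $z_i=\log\tilde r_i$. These variables do not jump, and all edges stay aligned. If $r_i=\tilde r_i$, then $\dot z_i=\sum_jw_{ij}(z_j-z_i)$. Otherwise $|h_i|\le2\eta$, and
\[
z_i=\psi(y_i),\qquad z_j=\psi(\log s_{ij}),\qquad\text{where }\ \psi(y)=y-\pi y/\norm y .
\]
The map $\psi$ is a smooth involution near the sphere $\norm y=\pi/2$. By Taylor's formula, its derivative at $y_i$ maps $e_{ij}$ to $z_j-z_i+O(\norm{z_j-z_i}^2)$. Also $|w_{ij}-a_{ij}|\le\norm{e_{ij}}/\kappa^8$. In both cases,
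\[
\dot z_i=\sum_ja_{ij}(z_j-z_i)+O\bigl((\diam\{z_k\})^2\bigr).
\]
The differences $z_i-z_1$ therefore obey a linear system whose eigenvalues have real parts at most $-\lambda_*$, with a quadratically bounded perturbation. For small initial data they decay at rate $\lambda$. Their size is comparable to $D_r$.
\end{proof}

\subsection{Consensus in a Strongly Connected Component}

Fix a strongly connected component $S$. An edge into an agent of $S$ is \emph{internal} if it starts in $S$, and \emph{external} otherwise. We consider solutions of two kinds:
\begin{enumerate}
\item[(R)] there is no external edge;
\item[(F)] there is an external edge, and the senders of all external edges have the same constant attitude $\pm\ell$.
\end{enumerate}
We say that $S$ \emph{converges} if its attitudes have a common limit, which in case (F) must be $\pm\ell$. When applying Lemma~\ref{lem:linear} in case (F), we merge external senders into one stationary root.

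\begin{lem}\label{lem:shallow}
In both cases, if $h_i(t)\le H$ for all $i\in S$ and all $t\ge t_0$, then $S$ converges.
\end{lem}
\begin{proof}
Let $j\to i$ be an edge with $i\in S$, and let $\theta=d_{ij}(t)$ for some $t\ge t_0$. Since $d_{ij}$ is $8$-Lipschitz in time, \eqref{eq:lip} gives $\norm{e_{ij}}\ge\theta/2$ on $[t,t+\theta/16]$. Lemma~\ref{lem:energy} yields $\theta^3/64\le E$. By \eqref{eq:E},
\begin{equation}\label{eq:short}
d_{ij}(t)\le\frac\rho{4N}\qquad(t\ge t_0).
\end{equation}

We claim that the edge is aligned at every $t\ge t_0+1$. If it is weak, this follows from \eqref{eq:weak} and \eqref{eq:short}. If it is direct, Lemma~\ref{lem:direct} places $t$ in a subinterval of $[t_0,\infty)$, of length at least $1/8$, on which the edge is direct and $r_i,r_j$ are continuous. By \eqref{eq:short}, $\ip{r_i}{r_j}$ has constant sign there. A negative sign would give $\norm{e_{ij}}\ge\pi/2$ throughout, contradicting Lemma~\ref{lem:energy}.

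By \eqref{eq:short}, the attitudes in $S$, together with $\ell$ in case (F), are within $\rho/4$ of one another. In case (F), apply \eqref{eq:f} with $c=\ell$. The root has $f^c=0$, so Lemma~\ref{lem:linear}(b) gives convergence.

In case (R), fix $k\in S$ and take any $c$ within $\rho/4$ of $r_k(t_0+1)$. By \eqref{eq:f}, the attitudes stay within $\rho/2$ of $c$. By Lemma~\ref{lem:linear}(b), $|\ip c{r_i}|$ has a limit independent of $i\in S$. This holds for an open set of $c$, so the lifts near $r_k(t_0+1)$ have a common limit.
\end{proof}

In case (F) the external edges eventually behave simply. Each external sender flips at most once, and afterwards its depth is constant. By Lemma~\ref{lem:direct}, an external edge that then becomes direct stays direct. Moreover, an external edge has $|\ip{v_{m_{ij}}}\ell|\ge1/4$ after any refresh. Hence there is a time $t_s$ after which
\begin{itemize}
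\item no external sender flips, and each external edge is always direct or always weak;
\item every refresh of an external edge occurs with $\ip{r_i}{s_{ij}}\le-1/2$, and replaces $s_{ij}$ by $-s_{ij}$.
\end{itemize}

\begin{lem}\label{lem:trap}
In case (F), suppose that at some time $t_2>t_s$ a lift $\ell$ is selected by at least one external edge and by all direct external edges. If at that time
\[
h_i>4\eta,\qquad\norm{y_i-\log\ell}\le\tfrac14\qquad(i\in S),
\]
then $S$ converges.
\end{lem}
\begin{proof}
An external edge selects $\ell$ while its receiver has positive depth. Its flow condition gives $h(\ell)\ge-2\eta$.

As long as no agent of $S$ flips and $\norm{y_i-\log\ell}<1/2$, the quaternions $r_i$, $i\in S$, and $\ell$ have pairwise inner products above $\cos1>1/2$. By \eqref{eq:weak} and the choice of $t_s$, every internal edge $j\to i$ then selects $r_j$, and every external edge selects $\ell$. Thus \eqref{eq:y} is a linear consensus system with stationary root $\log\ell$.

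Each $y_i(t)$ is therefore a convex combination of $\log\ell$ and the points $y_j(t_2)$, with a positive coefficient on $y_i(t_2)$. Hence $\norm{y_i-\log\ell}\le1/4$ and, by concavity, $h_i>-2\eta$. So this regime never ends, and Lemma~\ref{lem:linear}(a) applies.
\end{proof}

The next lemma is where the graded gains are used.

\begin{lem}\label{lem:deep}
In case (F), if $h_i(t)>4\eta$ for all $i\in S$ and all large $t$, then $S$ converges.
\end{lem}
\begin{proof}
We work at large times. All internal edges are direct, and the weak edges contribute at most $4\kappa$ in norm to each $\dot y_i$.

Suppose that some external edge is direct. All such edges select the lift $\ell$ of positive depth. Treating the weak edges as a disturbance in Lemma~\ref{lem:linear}(a), we obtain $\limsup\norm{y_i-\log\ell}\le8\kappa/\mu<1/4$. Lemma~\ref{lem:trap} applies.

Suppose now that all external edges are weak, so $|h(\ell)|\le2\eta$. Lemma~\ref{lem:linear}(a), applied to the internal edges, gives $\diam\{y_i:i\in S\}\le9\kappa/\mu$ at large times. Let $\alpha$ be the vector of Lemma~\ref{lem:linear}(c) for these edges, so that $a\alpha_i\ge\mu$. Put $\bar y=\sum_{i\in S}\alpha_iy_i$.

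Let $m_*$ be the smallest mode of an external edge. By \eqref{eq:weak}, all external edges in this mode select the same lift $\ell_*$. Summing over these edges, define
\[
W=\kappa^{m_*}\sum\alpha_ia_{ij}\ge\mu\kappa^{m_*}.
\]
The internal edges cancel in $\dot{\bar y}$. Replacing each $w_{ij}$ by $a_{ij}\kappa^{m_{ij}}$ changes $\dot{\bar y}$ by at most $\kappa^8$, and the modes above $m_*$ then contribute at most $4\kappa^{m_*+1}$. Therefore
\[
\norm{\dot{\bar y}-W(\log\ell_*-\bar y)}\le\frac{9\kappa}\mu W+4\kappa^{m_*+1}+\kappa^8\le\frac{14\kappa}\mu W .
\]
During flow, $V=\norm{\bar y-\log\ell_*}$ thus satisfies $\dot V\le-W(V-14\kappa/\mu)$, with $W\ge\mu\kappa^4$.

We check that $V$ does not increase at jumps. Consider a refresh of an external edge $j\to i$, and let $\ell'$ be its new lift, so that $\ip{r_i}{\ell'}\ge1/2$. The refresh removes one edge from those selecting $-\ell'$ and adds one to those selecting $\ell'$. Hence $\ell_*$ either stays the same or changes from $-\ell'$ to $\ell'$. Write $\ell'=\sin h'+\bm n\cos h'$, with $|h'|\le2\eta$. Then
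\[
\frac12\le\ip{r_i}{\ell'}=\cos\norm{y_i}\sin h'+\frac{\sin\norm{y_i}}{\norm{y_i}}\cos h'\,\ip{y_i}{\bm n}.
\]
So $\ip{y_i}{\bm n}\ge1/2-2\eta$, and $\ip{\bar y}{\bm n}\ge1/4$. The points $\log\ell'=(\pi/2-h')\bm n$ and $\log(-\ell')=-(\pi/2+h')\bm n$ have the bisecting plane $\ip y{\bm n}=-h'$. Thus $\bar y$ is closer to $\log\ell'$, as required.

It follows that $\limsup V\le14\kappa/\mu$. Eventually $\norm{y_i-\log\ell_*}\le24\kappa/\mu\le1/4$ for all $i\in S$, and Lemma~\ref{lem:trap} applies.
\end{proof}

\begin{prop}\label{prop:component}
In both cases (R) and (F), the component $S$ converges.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:shallow}, we may assume that some agent of $S$ has depth at least $H$ at a time $t_0$, with $t_0>t_s$ in case (F). By Lemma~\ref{lem:spread}, all depths in $S$ exceed $4\eta$ on $[t_0+1,t_0+3]$.

In case (R), all edges into $S$ are then direct. The $y_i$ obey the linear protocol and stay in their convex hull. So the edges remain direct, and $S$ converges.

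In case (F), by Lemma~\ref{lem:deep} we may assume that there is a first time $t_1>t_0+3$ at which some depth in $S$ equals $4\eta$. On $I=[t_1-2,t_1-1]$ all depths in $S$ exceed $4\eta$. They are also below $H$, since otherwise Lemma~\ref{lem:spread} would contradict the definition of $t_1$. Summing Lemma~\ref{lem:energy} over $S$, we find $t_2\in I$ at which every edge into $S$ has
\[
\norm{e_{ij}}\le\sqrt{NE}\le\frac1{8N}.
\]
The internal edges are direct at $t_2$. Hence the points $y_i$, $i\in S$, and the logarithms of the lifts selected by external edges form a set of diameter at most $1/8$. By \eqref{eq:lip}, opposite lifts have logarithms at least $\pi$ apart. So all external edges select the same lift, and Lemma~\ref{lem:trap} applies.
\end{proof}

\subsection{Pose Consensus}

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let the fixed graph $\mathcal G$ satisfy \eqref{eq:class}, let $0<\kappa\le c_0\mu$, and apply protocol \eqref{eq:new} with jumps (J1)--(J3). Pose consensus is reached from every initial state if and only if $\mathcal G$ has a directed spanning tree. In that case:
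\begin{enumerate}
\item[(i)] for every $\lambda\in(0,\lambda_*)$ there is $C=C(\mathcal G,\kappa,\lambda)$ such that \eqref{eq:goal} holds for every solution, whatever the initial poses, signs and modes;
\item[(ii)] the set $\{D_r=0\}$ is robustly globally asymptotically stable for the attitude subsystem;
\item[(iii)] if all initial angles satisfy $\phi_i<\pi-4\eta$, the motion is exactly that of \eqref{eq:old}.
\end{enumerate}
\end{thm}
\begin{proof}
Without a spanning tree, two strongly connected components have no external edge. Give their agents two different translations, one for each component. These translations never change, so consensus fails.

Suppose there is a spanning tree. Order the strongly connected components as $S_1,\dots,S_q$, so that external edges come from earlier components. Only $S_1$ has no external edge. Take a maximal solution of the attitude subsystem, with $\omega$-limit set $\Omega_1$. By Proposition~\ref{prop:component}, the agents of $S_1$ have one attitude $\pm\ell$ throughout $\Omega_1$.

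Suppose that $\Omega_k\subseteq\Omega_1$ is an $\omega$-limit set on which $S_1,\dots,S_k$ have this attitude, with $k<q$. By Fact~\ref{fact:hybrid}(a), some maximal solution stays in $\Omega_k$. Along it, $S_{k+1}$ is in case (F). Its $\omega$-limit set $\Omega_{k+1}\subseteq\Omega_k$ therefore has the same property for $S_1,\dots,S_{k+1}$.

By induction, $\Omega_1$ contains a state with $D_r=0$. So $\liminf D_r=0$ along the original solution, and Lemma~\ref{lem:local} gives $D_r\to0$. The same lemma gives stability. Fact~\ref{fact:hybrid}(b) now proves (ii).

Fact~\ref{fact:hybrid}(b) also gives a time $T$ at which every solution has $D_r<\delta$, with $\delta$ as in Lemma~\ref{lem:local}. Hence $D_r(t)\le C'e^{-\lambda t}$ for all solutions. If $D_r(0)\ge\delta$, this is at most $(C'/\delta)e^{-\lambda t}D_r(0)$. If $D_r(0)<\delta$, Lemma~\ref{lem:local} applies directly. The translations are linear, so the first estimate in \eqref{eq:goal} follows.

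An edge with $d_{ij}<\eta$ is aligned, so $\norm{e_{ij}}$ is at most an absolute multiple of $d_{ij}$. Any other edge has $\norm{e_{ij}}\le4d_{ij}/\eta$. Since $\norm{\omega_i}\le2\norm{\dot y_i}$, all speeds are bounded by a multiple of $D(t)$. Integration completes (i).

In (iii), all initial depths exceed $2\eta$, so all edges are direct before flow begins. The $y_i$ then stay in their convex hull, no further jump is allowed, and \eqref{eq:new} equals \eqref{eq:old}.
\end{proof}

\section{Consensus on Switching Networks}\label{sec:switch}

\subsection{An Obstruction for Deterministic Protocols}

In this subsection a \emph{protocol} is any deterministic causal rule under which attitudes vary continuously in time. The history of an agent, which includes its motion and its messages, is determined by its index, its initial pose, and the messages it has received with their senders and times. Memory and messages are unrestricted, and agents may know $n$ and the time. They are not told who is listening to them.

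Let $n\ge6$ and divide time into rounds $[2k,2k+2)$. In each round, choose one of the $13$ ordered partitions of $\{1,2,3\}$. Let $V_i$ be the union of the blocks up to and including the block of $i$. The edges, all of unit weight, are
\begin{itemize}
\item in the first half of the round, $i\to i+3$ for $i\le3$, and $1\to l$ for $l>6$;
\item in the second half, $j+3\to i$ for $i\le3$ and $j\in V_i$.
\end{itemize}
We call the resulting switching signals \emph{admissible}. The union graph of each round has a spanning tree, rooted at any member of the first block. For the linear protocol, the transition matrix over two rounds has a positive column and takes finitely many values. Linear consensus therefore converges exponentially, uniformly over admissible signals.

The next proof adapts the topological obstruction to loop agreement in distributed computing \cite{loop}. Agents $4,5,6$ serve as buffers, which lets the argument work with instantaneous communication in continuous time.

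\begin{fact}[Standard chromatic subdivision {\cite{hkr}}]\label{fact:chrom}
Color the vertices of a triangle $1,2,3$. The $13$ triples $\{(i,V_i):i=1,2,3\}$ form a triangulation of it, in which the vertex $(i,V)$ has color $i$ and lies in the relative interior of the face $V$. The side $\{1,2\}$ is divided into three edges, which belong to the partitions with last block $\{3\}$. These subdivisions agree on common sides of adjacent colored triangles.
\end{fact}

\begin{thm}\label{thm:impossible}
Let $n\ge6$ and consider any protocol.
\begin{enumerate}
\item[(i)] There is no $\beta\in\mathcal{KL}$ such that $D(t)\le\beta(D(0),t)$ for all initial poses and all admissible signals.
\item[(ii)] Suppose that, for some $\delta>0$ and along all solutions under admissible signals, $D(t_0)<\delta$ implies $D_r(t)<\pi/3$ for all $t\ge t_0$. Then one of these solutions has $D(t)\ge\delta$ for all $t$.
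\end{enumerate}
\end{thm}
\begin{proof}
Given $\delta>0$, choose an even $P\ge4$ with $\pi/P<\delta$. Triangulate a disc by joining a center of color $3$ to a cycle of $P$ vertices, colored alternately $1$ and $2$. Give the center the attitude $1$, and give the boundary vertices the attitudes $\exp(\pi l\hat k/P)$ for $0\le l<P$. Each triangle defines an initial condition: agents $i$ and $i+3$ take the attitude of the vertex of color $i$, agents $l>6$ take that of agent $1$, and all translations vanish.

We claim that for every $k$ one of the following holds:
\begin{enumerate}
\item[(A)] some solution with $D(0)<\delta$ reaches $D_r=\pi/2$;
\item[(B)] some solution from one of these $P$ initial conditions has $D_r(2k)\ge\pi/3$.
\end{enumerate}
Apply Fact~\ref{fact:chrom} $k$ times. The resulting triangles correspond to an initial condition and $k$ ordered partitions. The history of the pair $(i,i+3)$ through a round depends only on $V_i$ and on the earlier histories of the pairs $(j,j+3)$ with $j\in V_i$. By induction, each vertex $v$ of color $i$ determines the history of agent $i$ on $[0,2k]$. Choose a continuous lift $r_v(t)$ of its attitude, and put
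\[
\sigma(t)=\prod_{\text{boundary edges }vv'}\operatorname{sign}\ip{r_v(t)}{r_{v'}(t)} .
\]
A product of this kind around a cycle does not depend on the lifts. Each original boundary edge has become an odd number of edges with the same pair of initial attitudes. For the lifts $\exp(\pi l\hat k/P)$, only the closing edge of the original cycle is negative. Thus $\sigma(0)=-1$.

A boundary edge belongs to a solution in which the last block is always $\{3\}$. Agents $1$ and $2$ then receive no information from $3$ and $6$. Their histories are unchanged if $3$ and $6$ start at the attitude of agent $1$, in which case $D(0)<\delta$. If (A) fails, no factor of $\sigma$ ever vanishes, so $\sigma(2k)=-1$.

If (B) fails, the three attitudes of each triangle at time $2k$ are at pairwise distances below $\pi/3$. Choose lifts of two of them within angle $\pi/3$ of a lift of the third. The angle between these two is below $2\pi/3$, hence below $\pi/3$. So the product of signs around each triangle is $+1$. Multiplying over all triangles cancels the interior edges and gives $\sigma(2k)=1$. This proves the claim.

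For (i), choose $\delta$ with $\beta(\delta,0)<\pi/2$ and $k$ with $\beta(\pi/2,2k)<\pi/3$. Then both alternatives fail, a contradiction.

In (ii), the hypothesis excludes (A), and the solution in (B) must have $D\ge\delta$ on $[0,2k]$. There are $P$ initial conditions and $13$ choices per round. K\"onig's lemma gives one solution with $D\ge\delta$ at all times.
\end{proof}

\subsection{A Protocol with Auxiliary Variables}

Theorem~\ref{thm:impossible} leaves room for \eqref{eq:goal} with a constant that depends on the signal. Consider locally bounded measurable weights $a_{ij}(t)\ge0$ and bounded measurable delays $\tau_{ij}(t)\ge0$. With constant initial histories, the linear protocol
\begin{equation}\label{eq:delay}
\dot z_i(t)=\sum_ja_{ij}(t)\bigl(z_j(t-\tau_{ij}(t))-z_i(t)\bigr)
\end{equation}
has solutions $z(t)=\Phi(t)z(0)$, where $\Phi(t)$ is row stochastic.

Let each agent apply \eqref{eq:delay} to its translation, to a matrix $M_i\in\mathbb R^{4\times4}$, and to a vector $\nu_i\in\mathbb R^4$. Initially $M_i=r_ir_i^T$, and $\nu_i$ is the indicator vector of the first coordinate $k$ with $|r_{i,k}|\ge1/2$. At each integer time $t\ge0$, agent $i$ finds the least $k$ such that
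\begin{equation}\label{eq:test}
\nu_{i,k}(t)\ge\frac15+\frac1{20+t}.
\end{equation}
It normalizes the $k$-th column of $M_i(t)$ to a unit quaternion $q_i(t)$. During $[t,t+1]$ it turns to that attitude along a shortest arc, at constant speed.

Consensus on auxiliary matrices is the method of \cite{sarlette}, and the matrices $r_ir_i^T$ are those of quaternion averaging \cite{markley}. Agreement on $k$ is an instance of stabilizing consensus \cite{minmax}, which we solve here by a slowly moving threshold.

\begin{thm}\label{thm:aux}
Suppose that $\norm{\Phi(t)-\bm1\alpha^T}\le C_0e^{-\lambda t}$ for some probability vector $\alpha$ and some $C_0,\lambda>0$. Then this protocol satisfies \eqref{eq:goal} for all initial poses, with the same $\lambda$ and with $C$ depending only on the weights and delays. If $D_r(0)<\pi/6$, that is, if all relative rotations are below $60^\circ$, the attitudes stay in the spherical convex hull of their initial values.
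\end{thm}
\begin{proof}
The entries of $\nu_i$ sum to one, so some $k$ passes \eqref{eq:test}. The inequality $(M_i)_{kk}\ge\nu_{i,k}/4$ holds initially and is preserved by $\Phi$. The chosen column therefore has norm at least $1/20$.

Suppose $D_r(0)<\pi/6$, and choose initial lifts with pairwise angles below $\pi/6$. Their normalized nonnegative combinations form the hull, which has diameter $D_r(0)$. If $k$ is chosen, some initial lift has $|r_{j,k}|\ge1/2$, so it is at angle at least $\pi/6$ from the equator $\{r_k=0\}$. All the $r_{j,k}(0)$ then have the same sign. The chosen column is $\sum_j\Phi_{ij}(t)r_{j,k}(0)r_j(0)$, so one of $\pm q_i(t)$ is in the hull. This proves the last claim. Since $d\le\pi/2$ always, for all initial poses both $D_r(t)$ and the length of each step are at most $3D_r(0)$.

The vectors $\nu_i$ converge exponentially to a common vector $\bar\nu$. If $\bar\nu_k>1/5$, test \eqref{eq:test} eventually succeeds. If $\bar\nu_k\le1/5$, it eventually fails, because $1/(20+t)$ decays more slowly than any exponential. From some integer time $T$ on, all agents therefore choose the same fixed $k$. There are only $4^n$ initial values of $\nu$, so $T$ can be taken independent of the poses.

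The rows of $\Phi(t)-\bm1\alpha^T$ sum to zero, and $\norm{M_j(0)-M_1(0)}\le2D_r(0)$. Thus each $M_i(t)$ is within $C_1e^{-\lambda t}D_r(0)$ of a common limit. Since the chosen columns have norm at least $1/20$, the same holds for $q_i(t)$ when $t\ge T$, with a larger constant. After time $T+1$, each agent moves along shortest arcs between such targets. Together with the bounds up to time $T+1$ and the linear estimate for the translations, this gives \eqref{eq:goal} except for the length of the translation paths.

To bound that length as well, we specify how the translation is executed. The solution $\hat p_i$ of \eqref{eq:delay} with $\hat p_i(0)=p_i(0)$ is kept as an auxiliary variable. For each integer $t$, the body moves during $[t,t+1]$ along a straight line to $\hat p_i(t)$. These targets are within $C_2e^{-\lambda t}D(0)$ of a common limit, so both estimates in \eqref{eq:goal} hold for the translations.
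\end{proof}

The protocol of Theorem~\ref{thm:aux} is understood with this sampled execution of the translation, which parallels that of the attitude.

\section{Consensus-Based Formation Control}\label{sec:formation}

Following \cite{savino}, let the continuously differentiable unit dual quaternion $\dq\delta_i(t)$ be the desired pose of agent $i$ relative to the center of the formation. The agent's estimate of that center is $\dq x_{c,i}=\dq x_i\dq\delta_i^*$.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, with a spanning tree, or those of Theorem~\ref{thm:aux}, let $\dq u_i$ be the velocity that the corresponding protocol assigns to $\dq x_{c,i}$. With the input
\[
\dot{\dq x}_i=\dq u_i\dq\delta_i+\dq x_{c,i}\dot{\dq\delta}_i ,
\]
the estimates $\dq x_{c,i}$ satisfy \eqref{eq:goal}. The formation is therefore reached from all initial poses, around a constant center.
\end{cor}
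\begin{proof}
Differentiating $\dq\delta_i\dq\delta_i^*=1$ gives
$\dot{\dq x}_{c,i}=\dq u_i+\dq x_{c,i}(\dot{\dq\delta}_i\dq\delta_i^*+\dq\delta_i\dot{\dq\delta}_i^*)=\dq u_i$.
So \eqref{eq:goal} applies to the estimates, which then converge to a common pose.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On fixed graphs with known size and weight bounds, a finite amount of local logic turns the convergence theorem of \cite{savino} into global exponential stability in $\mathrm{SE}(3)$. The graph condition and the messages are unchanged. With six or more agents, no deterministic protocol achieves this uniformly over switching graphs that jointly contain spanning trees. Initialized auxiliary variables and a clock give the estimate for each network on which linear consensus converges exponentially.

The protocols are kinematic and use absolute poses, and we report no simulations or experiments. In Theorem~\ref{thm:main} we have not computed $c_0$. The width $\eta$ is at most of order $(a/N)^{7N}$, so the constant $C$ is large and the guaranteed noise margin is small. Two questions remain open: whether a protocol that sends only poses admits a width independent of $N$, and whether Theorem~\ref{thm:impossible} holds for three, four or five agents.

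\appendix
\section{Auxiliary proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\Psi$ be the transition matrix of the unforced system from $t$ to $t+1$. It is row stochastic. Nonnegative solutions satisfy $\dot z_i\ge-z_i$, and $\dot z_i\ge-z_i+wz_j$ on each edge. A path of length $q\le N-1$ from $k$ to $i$ therefore gives $\Psi_{ik}\ge e^{-1}w^q/q!\ge\gamma(w)$.

Taking $k$ to be a root yields $\diam z(t+1)\le(1-\gamma(w))\diam z(t)+2\zeta$. If $\zeta=0$, the convex hulls are also nested. This proves (a).

In (b), the comparison principle shows that $F=\max_if_i$ is nonincreasing and that $f(t+1)\le\Psi f(t)$. Thus $F(t+1)\le F(t)-\gamma(w)(F(t)-f_k(t))$ for every root $k$. Since $F$ converges, $F-f_k\to0$.

In (c), all entries of $\Psi$ are at least $\gamma(w)$, and $\alpha^T=\alpha^T\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
We have $\ip c{\exp y}=1-\frac12\norm{\exp y-c}^2$. Its Hessian at $y=\log c$ is $-Q^TQ$, where $Q$ is the derivative of $\exp$ there. The singular values of $Q$ are $1$ and, twice, $\sin\norm y/\norm y$. So the Hessian is negative definite, uniformly over the compact set $\{h(c)\ge-1/2\}$. By uniform continuity it remains negative definite on a ball of fixed radius around $\log c$. Choose $\rho$ so that $\angle(c,r)\le\rho$ places $\log r$ in that ball.
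\end{proof}

\end{document}
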